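\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\pN}{\mathsf{N}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Limits of smoothness estimation]{The limits of smoothness estimation for non-stationary SPDE models}
\author{Claude}
\date{Autonomous unpublished manuscript}

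\begin{abstract}
Fractional stochastic partial differential equations (SPDEs) $L^\beta(\tau u)=\cW$, with $L=\kappa^2-\nabla\cdot(\bH\nabla)$, are used to estimate the smoothness $\nu=2\beta-d/2$ of a Gaussian field together with a non-stationary covariance. The existing asymptotic theory for this practice concerns stationary models.

We treat the case where $\tau\in C^s$, $\bH\in C^{s-1}$ and $\kappa^2\in C^{s-2}$ are unknown functions, $s\ge2$ and $d\le3$. The smoothness can be estimated consistently from one realization on a range $[\nu_-,\nu_+]$ if and only if $\nu_+\le s$. For $\nu<s$ and $s\ge 1+d/2$ we derive the minimax rate on a grid, with and without measurement noise. It equals the stationary rate exactly when $\nu\le s-d/4$. For $\nu>s$, an arbitrarily small unknown perturbation of $\kappa$ rules out consistent estimation, even from the whole sample path and although different values of $\nu$ always give singular Gaussian measures. Under the usual assumptions, Lipschitz $\bH$ and bounded $\kappa$, the threshold is $\nu=2$.
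\end{abstract}

\maketitle

\section{Introduction}

The smoothness of a Gaussian random field is one of the most important quantities for spatial interpolation \citep{stein}. It usually has to be inferred from a single realization, and the covariance of that realization may change over space in an unknown way.

The SPDE approach of \citet{lrl} describes both features by one equation,
\begin{equation}\label{e:spde}
L^\beta(\tau u)=\cW\quad\text{in }\cD\subset\bbR^d,\qquad L=\kappa^2-\nabla\cdot(\bH\nabla),
\end{equation}
where $\cW$ is Gaussian white noise. The smoothness parameter is $\nu=2\beta-d/2$, and the functions $\bH$, $\kappa$ and $\tau$ control the local anisotropy, range and variance. \citet{bk20} made this model computable for all $\nu>0$, assuming that $\bH$ is Lipschitz and $\kappa$ is bounded. Their aim was to estimate $\beta$ in stationary and non-stationary models, and their application asks whether fractional smoothness or non-stationarity matters more for the data. For constant coefficients they proved that different exponents give singular Gaussian measures, whereas $\kappa$ has no effect on the equivalence class. This suggests that $\beta$ can be estimated and that $\kappa$ is a harmless nuisance parameter.

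Here we determine when smoothness can be separated from non-stationarity. We assume that $\tau\in C^s$, $\bH\in C^{s-1}$ and $\kappa^2\in C^{s-2}$ are unknown, so that $s=2$ corresponds to the assumptions of \citet{bk20}. Table~\ref{tab} shows the outcome. For $\nu\le s-d/4$, not knowing the coefficients costs nothing in the rate of estimation. Beyond this value the rate deteriorates, and for $\nu>s$ no consistent estimator exists.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
& $0<\nu\le s-d/4$ & $s-d/4<\nu<s$ & $\nu>s$\\
\midrule
exact data & $N^{-1/2}$ & $N^{-2(s-\nu)/d}$ & not estimable\\
noisy data & $N^{-d/(4\nu+2d)}$ & $N^{-4(s-\nu)/(4s+d)}$ & not estimable\\
\bottomrule
\end{tabular}
\medskip
\caption{Minimax rates for $\nu$ from $N$ observations on a grid, for $s\ge\max\{2,1+d/2\}$. The last column holds for all $s\ge2$.}\label{tab}
\end{table}

Both transitions are already caused by $\kappa$. If $\kappa^2=\kappa_0^2+q$, $\bH=\mathbf I$ and $\tau$ is constant, then
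\begin{equation}\label{e:idea}
(\kappa_0^2-\Delta)u=w-qu,
\end{equation}
where $w=Lu$ behaves like a stationary field of smoothness $\nu-2$. An unknown $q$ of regularity $s-2$ acts as a second source of noise, which can imitate a change of $\nu$. The difficulty is that this noise is multiplied by the observed field. Its local amplitude is thus correlated with the data, which could give it away. We construct a distribution for $q$ under which this does not happen.

The article is organized as follows. Earlier work is reviewed in \S\ref{s:earlier} and the results are stated in \S\ref{s:results}. The estimator is constructed in \S\ref{s:upper} and the lower bounds are derived in \S\ref{s:lower}. A discussion follows in \S\ref{s:disc}, and four appendices contain the proofs of the auxiliary results.

\section{Earlier work on smoothness estimation}\label{s:earlier}

For stationary fields the infill theory is well developed. \citet{zhang} identified the estimable combination of Mat\'ern parameters for known $\nu$. Estimators of $\nu$ based on quadratic variations go back to \citet{il} and \citet{kw}, and were extended to irregular designs by \citet{loh}. \citet{gh} found the minimax rate for a Hurst index under noise. Recently, \citet{sw} and \citet{cas} established local asymptotic normality and efficiency of maximum likelihood with unknown smoothness. Their rates are those in the first column of Table~\ref{tab}. For the stationary models of \citet{cas}, the estimable parameters are exactly the microergodic ones, that is, those whose distinct values give singular measures.

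For non-stationary SPDE models, \citet{bk23} characterized the equivalence of two given Gaussian measures. Such pairwise results do not decide whether a parameter can be estimated in the presence of an unknown function. \citet{sf} studied joint estimation of smoothness and non-stationarity by simulation. We know of no earlier threshold or minimax rate for $\beta$ in \eqref{e:spde} with unknown coefficient functions.

Several known ideas enter our proofs. The estimator is a ratio of quadratic variations, with block averaging against noise. The gap $d/4$ is familiar from sums of independent Gaussian processes \citep{cher,vz}, where the law stays Gaussian and the multiplicative effect in \eqref{e:idea} is absent. We handle that effect with a paraproduct, as in the paracontrolled calculus of \citet{gip}. We also use moment matching in the manner of \citet{wbcl}, a divided difference estimate from the theory of \citet{bs}, and a sequential criterion for absolute continuity in the spirit of \citet{kls}.

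\section{Identifiability and rates of estimation}\label{s:results}

\subsection{The model}
Let $\cD=(0,1)^d$, $d\in\{1,2,3\}$, and equip $L$ with homogeneous Neumann conditions. We write $C^r$ for the H\"older spaces, with $C^k=W^{k,\infty}$ for integers $k\ge0$, and $\Lambda^r=B^r_{\infty,\infty}$ for the H\"older--Zygmund spaces. For $s\ge2$ and a fixed $K\ge2$, let $\Theta_s$ be the set of coefficients such that
\begin{enumerate}
\item[I.] $\bH$ is symmetric, $\bH\ge K^{-1}\mathbf I$ and $\|H_{ij}\|_{C^{s-1}}\le K$;
\item[II.] $\kappa^2\ge K^{-1}$ and $\|\kappa^2\|_{C^{s-2}}\le K$;
\item[III.] $\tau\ge K^{-1}$ and $\|\tau\|_{C^s}\le K$.
\end{enumerate}
The data are the $N=(n-1)^d$ values
\[
Y_i=u(i/n)+\sigma\epsilon_i,\qquad i\in\{1,\dots,n-1\}^d,
\]
where $\sigma\ge0$ is fixed and the $\epsilon_i$ are independent standard normal variables, independent of $u$. Our estimators use $s$, a lower bound for $\nu$, and whether $\sigma=0$. They do not use the value of $\sigma$.

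\subsection{When the smoothness can be estimated}

\begin{theorem}\label{t:threshold}
Let $s\ge2$ and $0<\nu_-<\nu_+$. Consider the model with $\nu\in[\nu_-,\nu_+]$ and $(\bH,\kappa,\tau)\in\Theta_s$.
\begin{enumerate}
\item[(i)] If $\nu_+\le s$, there is an estimator with $\widetilde\nu-\nu=O_\bbP(1/\log N)$, uniformly over the model.
\item[(ii)] If $\nu_+>s$, no sequence of estimators converges in probability to $\nu$ at every parameter value. This remains true if $\bH=\mathbf I$ and $\tau=1$ are known, $\kappa^2$ lies in an arbitrarily small $C^{s-2}$-ball around $1$, and the whole path of $u$ is observed without error.
\end{enumerate}
\end{theorem}

\begin{remark}
The smoothness is microergodic throughout the model. Indeed, the covariance operator $\tau^{-1}L^{-2\beta}\tau^{-1}$ has eigenvalues of order $j^{-4\beta/d}$. Equivalent Gaussian measures have comparable covariance forms, hence comparable eigenvalues, and Gaussian measures that are not equivalent are singular (Feldman--H\'ajek). Thus (ii) is a failure of estimability that no comparison of two parameter values can detect.
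\end{remark}

\subsection{Minimax rates}
Define a length scale and a rate by
\begin{equation}\label{e:rate}
\ell_N(\nu)=\begin{cases}N^{-1/d},&\sigma=0,\\ \min\{N^{-1/(2\nu+d)},N^{-2/(4s+d)}\},&\sigma>0,\end{cases}
\qquad r_N(\nu)=\ell_N(\nu)^{\min\{d/2,\,2(s-\nu)\}}.
\end{equation}
These are the rates in Table~\ref{tab}.

\begin{theorem}\label{t:rates}
Let $s\ge\max\{2,1+d/2\}$ and $0<\nu_-<s$.
\begin{enumerate}
\item[(i)] There is an estimator with $\widehat\nu-\nu=O_\bbP(r_N(\nu))$, uniformly over $\nu\in[\nu_-,s]$ and $\Theta_s$.
\item[(ii)] For every $\nu\in(0,s)$ there is $c>0$ such that
\[
\liminf_{N\to\infty}\ \inf_{\widehat\nu}\ \sup_{|\nu'-\nu|\le r_N(\nu)}\ \sup_{\Theta_s}\ \bbP_{\nu',\bH,\kappa,\tau}\bigl(|\widehat\nu-\nu'|\ge c\,r_N(\nu)\bigr)>0 .
\]
This holds already when $\bH=\mathbf I$ and $\tau$ is constant.
\end{enumerate}
\end{theorem}

\subsection{Confounding of smoothness and range}
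Theorem~\ref{t:threshold}(ii) follows from a more precise statement. Two measures are called equivalent on an event if their restrictions to it have the same null sets.

\begin{theorem}\label{t:conf}
Let $2\le s<\nu_0<\nu_1<\nu_0+2-d/2$ and $\kappa_0,\tau_0,\tau_1,\eta>0$. There is a probability distribution $\pi$ on functions $\kappa$ with $\|\kappa^2-\kappa_0^2\|_{C^{s-2}}\le\eta$ that has the following property. For $i\in\{0,1\}$, let $\bbP^i$ be the law of the solution to
\[
(\kappa^2-\Delta)^{\beta_i}(\tau_iu)=\cW,\qquad 2\beta_i=\nu_i+d/2,
\]
where $\kappa\sim\pi$ is independent of $\cW$. For every compact connected $\cD_0\subset\overline\cD$, the laws of $u|_{\cD_0}$ under $\bbP^0$ and $\bbP^1$ are equivalent on the event that $u$ has no zero in $\cD_0$. This event has positive probability, which tends to one as $\cD_0$ shrinks to a point.
\end{theorem}

\begin{remark}
The two exponents need not be close. If $d\le2$ and $2\beta_0\notin\mathbb N$, one may take $2\beta_1=\lceil2\beta_0\rceil$. Hence, when $\kappa$ is only assumed to be bounded, no test can consistently distinguish a fractional model with $\nu>2$ from the next Markov model of \citet{lrl}.
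\end{remark}

\section{A rate-optimal estimator}\label{s:upper}

Fix an even integer $M\ge2s+2$. For odd $p\in\mathbb N$ define the filter
\[
\mu_p=p^{-d}\sum_{|k|\le M/2}(-1)^k\binom{M}{k+M/2}\sum_{i\in\mathbb Z^d,\ |i|_\infty<p/2}\delta_{k\mathbf e_1+i/p},
\]
an $M$th difference of block averages. This measure is even, is supported in the ball of radius $M$, has total variation $2^M$, and annihilates polynomials of degree less than $M$. Uniformly in $p$,
\begin{equation}\label{e:muhat}
|\widehat\mu_p(\xi)|\lesssim\min\{1,|\xi|^M\},\qquad |\widehat\mu_p(\xi)|\gtrsim|\xi_1|^M\quad\text{for }|\xi|\le1 .
\end{equation}
Put $X_{x,\ell}=\int u(x+\ell y)\,\mu_p(\rd y)$ and $\bar s=\min\{s-1,3/2\}$. The next result is proven in Appendix~\ref{a:qv}.

\begin{proposition}\label{p:qv}
Let $\cX\subset[\frac14,\frac34]^d$ consist of $|\cX|\asymp\ell^{-d}$ points at mutual distances $\gtrsim\ell$. For small $\ell$, uniformly in $p$, $\nu\in[\nu_-,s]$ and $\Theta_s$, we have $\bbE X_{x,\ell}^2\asymp\ell^{2\nu}$ and
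\begin{align}
\bbE X_{x,\ell}^2&=\ell^{2\nu}\bigl(c_x+O(\ell^{\bar s}+\ell^{2(s-\nu)})\bigr),\label{e:bias}\\
|\cX|^{-1}\bigl\|\operatorname{Cov}\bigl((X_{x,\ell})_{x\in\cX}\bigr)\bigr\|_{\HS}&\lesssim\ell^{2\nu}\bigl(\ell^{d/2}+\ell^{2(s-\nu)}\bigr),\label{e:var}
\end{align}
where $c_x\asymp1$ does not depend on $\ell$.
\end{proposition}

Let $\ell=p/n$, and let $\cX$ be a sublattice of the observation grid in $[\frac14,\frac34]^d$ with spacing $10M\ell$. For $t\in\{1,2,4\}$ and $x\in\cX$, the filter defining $X_{x,t\ell}$ is supported on the grid. Apply it to the data, and let $V_t(p)$ be the mean of the squares over $x\in\cX$. Define
\[
\widehat\nu(p)=\tfrac12\log_2\frac{V_4(p)-V_2(p)}{V_2(p)-V_1(p)},
\]
projected onto $[\nu_-,s]$ and set to $\nu_-$ if undefined. The ratio removes both the unknown coefficients and the noise variance.

\begin{proof}[Proof of Theorems \ref{t:threshold}(i) and \ref{t:rates}(i)]
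The filtered errors at the points of $\cX$ are independent, with variance $v_p=\sigma^2\binom{2M}{M}p^{-d}$ for every $t$.

Choose an odd $p$ with $\ell\asymp N^{-1/(2s+d)}$. Then $v_p\lesssim\ell^{2s}$, so $\bbE V_1\asymp\ell^{2\nu}$. A nonnegative Gaussian quadratic form $V$ satisfies $\bbE e^{-\lambda V}\le(1+2\lambda\bbE V)^{-1/2}$, whence $\bbP(V\le x\bbE V)\le\sqrt{ex}$. Together with Markov's inequality, this shows that $\log(V_1/\ell^{2\nu})$ is uniformly tight. Thus $\widetilde\nu=\log V_1/(2\log\ell)$, projected onto $[\nu_-,s]$, proves Theorem~\ref{t:threshold}(i).

Now let $s\ge1+d/2$, so that $\bar s\ge d/2$, and consider any odd $p$ for which $\ell$ is small. Let $\bar c$ be the mean of the $c_x$. For a centered Gaussian vector $X$ we have $\operatorname{Var}|X|^2=2\|\operatorname{Cov}X\|_\HS^2$, so Proposition~\ref{p:qv} gives
\[
\bigl\|V_t-\bar c\,(t\ell)^{2\nu}-v_p\bigr\|_{L_2(\Omega)}\lesssim\ell^{2\nu}e_p,\qquad e_p=\ell^{d/2}+\ell^{2(s-\nu)}+\sigma^2N^{-1}\ell^{-2\nu-d/2}.
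\]
Hence $\widehat\nu(p)-\nu=O_\bbP(e_p)$, and $e_p\lesssim r_N(\nu)$ whenever $\ell\asymp\ell_N(\nu)$. For $\sigma=0$ take $p=1$. For $\sigma>0$ let $\widehat p$ be the power of three nearest to $n\ell_N(\widetilde\nu)$. Since $\log\{\ell_N(\widetilde\nu)/\ell_N(\nu)\}=O_\bbP(1)$, with arbitrarily high probability $\widehat p$ is one of boundedly many values with $\ell\asymp\ell_N(\nu)$. A union bound completes the proof.
\end{proof}

\section{How the range can hide the smoothness}\label{s:lower}

\subsection{Notation}
In this section $\bH=\mathbf I$ and $\tau$ is constant. We put $L_0=\kappa_0^2-\Delta$, $L_q=L_0+q$ and $\gamma=2\beta-2$. Functions on $\cD$ are identified with their even $2$-periodic extensions, and all function spaces are periodic. The orthonormal cosine basis $e_k$, $k\in\mathbb N_0^d$, diagonalizes $L_0$, with eigenvalues $\lambda_k=\kappa_0^2+\pi^2|k|^2$.

For a function $f$ on $\bbR^d$ that is even in each variable, $[f]$ denotes the multiplier $e_k\mapsto f(k)e_k$. If $f$ is supported in $|\xi|\lesssim2^j$ and $|\partial^\alpha f|\lesssim z2^{-j|\alpha|}$ for all $\alpha$, then Poisson summation gives the kernel bound
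\begin{equation}\label{e:kernel}
|[f](x,y)|\lesssim z\,2^{jd}(1+2^j|x-y|)^{-m},\qquad x,y\in\cD,\quad m\in\mathbb N .
\end{equation}
Fix a smooth $\varphi$, even in each variable, with $0\le\varphi\le1$, $\varphi=1$ on $|\xi|_\infty\le1$ and $\varphi=0$ on $|\xi|_\infty\ge2$. Put $\varphi_j=\varphi(2^{-j}\cdot)$ and $P_j=[\varphi_{j-8}]$. A function is called \emph{$j$-slow} if its frequencies satisfy $|k|_\infty\le2^{j-7}$, as those of $P_jf$ do. For $0\le m\le5$, let $\Pi_{j,m}$ be the orthogonal projection onto
\[
E_{j,m}=\operatorname{span}\{e_k:(64-m)2^{j-7}\le|k|_\infty\le(256+m)2^{j-7}\}.
\]
Multiplication by a $j$-slow function maps $E_{j,m}$ into $E_{j,m+1}$, and $P_jE_{i,5}=\{0\}$ for $i\ge j$.

We use the total variation bound
\begin{equation}\label{e:tv}
\TV\bigl(\pN(0,\Sigma),\pN(0,\Sigma')\bigr)\le\tfrac32\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_\HS
\end{equation}
of \citet{dmr}. It extends to infinite dimensions by martingale convergence.

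\subsection{Three auxiliary results}
The first result replaces the fractional equation by one in which each frequency band of $q$ interacts only with lower frequencies of the field.

\begin{proposition}\label{p:para}
Let $3/2<a<\nu$, $0<\gamma<a$ and $r\ge\max\{a-2,0\}$. Let $q=\sum_{j\ge j_0}q_j$ with $j_0\ge8$ and $q_j\in E_{j,4}$, and suppose that $Q=\sum_j2^{jr}\|q_j\|_\infty$ is sufficiently small. Put
\[
u=\tau^{-1}L_q^{-\beta}\cW,\quad v=\tau^{-1}L_0^{-\beta}\cW,\quad \cT=\sum_jL_0^{-1}q_jP_j,\quad\widetilde u=(I+\cT)^{-1}v .
\]
Then $\|q\|_{C^r}\lesssim Q$, $\|\widetilde u-v\|_{\Lambda^a}\lesssim Q\|v\|_\infty$ and $\TV(u,\widetilde u)\lesssim Q$. The constants are locally uniform in $(\beta,\tau)$ and independent of $j_0$.
\end{proposition}

The second result is the main step. A single random function $q$ conceals a given change of covariance, whatever slow function without zeros it is multiplied by. Fix $\vartheta\in(3/2,2)$, and let $\cF_j(A)$ be the set of $j$-slow $F$ with $\|F\|_{C^\vartheta}\le A$ and $|F|\ge1/A$.

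\begin{lemma}\label{l:scale}
Let $j\ge8$, $\eps\in(0,1]$, and $z,\varrho>0$ with $z\lesssim4^{j\vartheta}\varrho$. Let $Z\ge-\varrho/2$ be a multiplier with range in $E_{j,0}$ such that
\[
|Z(x,y)|\le z2^{jd}(1+2^j|x-y|)^{-d-3}.
\]
Let $w^1\sim\pN(0,\varrho\Pi_{j,5})$ and $w^0\sim\pN(0,\varrho\Pi_{j,5}+Z)$. Choose either
\[
\text{\rm(a) } B=j,\ \ \omega=2^{jd}e^{-j^2/2},\qquad\text{or}\qquad\text{\rm(b) } B=1,\ \ \omega=2^{jd}\bigl(z/(\eps^2\varrho)\bigr)^P,
\]
where $P\ge2$ is a fixed integer. Then there is a random $q\in E_{j,4}$, independent of $w^0$ and $w^1$, with $\|q\|_\infty\lesssim B\eps^{-1}z^{1/2}2^{jd/2}$, such that for all $A$ and all $F\in\cF_j(A)$,
\begin{equation}\label{e:tj}
\TV(w^0-qF,\ w^1-qF)\le C_A\bigl(\eps+2^{-j(\vartheta-d/2)}+\omega\bigr).
\end{equation}
\end{lemma}

The third result allows us to pass to subdomains.

\begin{lemma}\label{l:local}
In the setting of Proposition~\ref{p:para}, let $\psi$ be smooth and $\eta>0$. The Cameron--Martin space of $u$ contains a continuous function $h$ with $\|h-\psi\|_\infty<\eta$ that is supported within distance $\eta$ of $\operatorname{supp}\psi$.
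\end{lemma}

The proofs are given in Appendices \ref{a:para}, \ref{a:scale} and \ref{a:local}.

\subsection{Comparing two exponents}\label{s:compare}
Consider hypotheses $i\in\{0,1\}$ with parameters $(\beta_i,\tau_i)$, where $\beta_0<\beta_1$. Under hypothesis $i$, the fields $v$ and $w=L_0v$ have covariances $[f_i]$ and $[c_i]$, with
\[
f_i=\tau_i^{-2}\lambda^{-2\beta_i},\qquad c_i=\tau_i^{-2}\lambda^{-\gamma_i}.
\]
Given $j_0\le J\le\infty$, put, for $j_0\le j\le J$,
\[
Z_j=[(c_0-c_1)(\varphi_j-\varphi_{j-1})],\qquad\varrho_j=c_*4^{-j\gamma_1}.
\]
Here $c_*$ is so small that $\sum_j\varrho_j\Pi_{j,5}\le\frac12[\min\{c_0,c_1\}]$, and it does not depend on $j_0$ or $J$. We split $w=w_*+\sum_jw_j+w_\infty$ into independent centered Gaussian fields with the following covariances:
\[
\begin{array}{c|c|c}
&\text{hypothesis }1&\text{added under hypothesis }0\\\hline
w_*&[c_1]-\sum_j\varrho_j\Pi_{j,5}&[(c_0-c_1)\varphi_{j_0-1}]\\
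w_j&\varrho_j\Pi_{j,5}&Z_j\\
w_\infty&0&[(c_0-c_1)(1-\varphi_J)]
\end{array}
\]
There is no term $w_\infty$ if $J=\infty$. In both applications below, all these covariances are nonnegative.

Draw the $q_j$ from Lemma~\ref{l:scale}, applied to $(Z_j,\varrho_j)$, independently of each other and of the fields above. The law of $q=\sum_jq_j$ is the same under both hypotheses. Put $F_j=P_j\widetilde u$ and $y_j=w_j-q_jF_j\in E_{j,5}$. The equation $(I+\cT)\widetilde u=v$ gives
\begin{equation}\label{e:tri}
L_0\widetilde u=w_*+\sum_jy_j+w_\infty,\qquad F_j=P_jL_0^{-1}\Bigl(w_*+\sum_{i<j}y_i\Bigr).
\end{equation}
We call $(w_*,y_{j_0},y_{j_0+1},\dots)$ the \emph{record}. By \eqref{e:tri}, $F_j$ is a fixed function of the record before step $j$, and that part of the record is independent of $(w_j,q_j)$. So the two conditional laws of $y_j$ are those in \eqref{e:tj}, with $F=F_j$.

Let $t_j(A)$ be the right-hand side of \eqref{e:tj}, and let $G_{A,m}$ be the event that $F_j\in\cF_j(A)$ for all $j\ge m$. Successive maximal couplings give the following property.
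\begin{enumerate}
\item[(C)] Given a common record before step $m$, the two records can be coupled so that the probability that they differ, while at least one of them lies in $G_{A,m}$, is at most $\sum_{j\ge m}t_j(A)$.
\end{enumerate}

\subsection{Confounding above the threshold}

\begin{proof}[Proof of Theorem~\ref{t:conf}]
Take $J=\infty$ and $\vartheta=7/4$. Since $\gamma_1=\nu_1+d/2-2<\nu_0$, we can choose $a$ with $\max\{s,\gamma_1\}<a<\nu_0$. Put $r=a-2$. For large $j_0$ all $Z_j$ are nonnegative, and by \eqref{e:kernel} we may take $z_j\asymp4^{-j\gamma_0}$. Then $z_j/\varrho_j\lesssim4^{j(\nu_1-\nu_0)}\le4^{j\vartheta}$. Lemma~\ref{l:scale}(a) with $\eps_j=j^{-2}$ gives
\[
\|q_j\|_\infty\lesssim j^32^{-j(\nu_0-2)},\qquad\sum_jt_j(A)<\infty\quad\text{for every }A.
\]
Fix $j_0$ so large that $\|q\|_{C^{s-2}}\le\eta$ and that Proposition~\ref{p:para} gives $\TV(u,\widetilde u)<1$ for every $q$ and both hypotheses. Let $\pi$ be the law of $(\kappa_0^2+q)^{1/2}$. Given $q$, the Gaussian laws of $u$ and $\widetilde u$ are not singular, so they are equivalent. The same is therefore true of their mixtures over $q$.

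For each $m$, the two laws of the record before step $m$ are equivalent. Indeed, the covariances of $w_*$ are positive and differ at finitely many frequencies, and each $y_j$ has a positive conditional density on $E_{j,5}$. Let $S$ be a null set of records under one hypothesis. By (C), the probability of $S\cap G_{A,m}$ under the other is at most $\sum_{j\ge m}t_j(A)$. This probability is nondecreasing in $m$, while the bound tends to zero, so it vanishes.

Almost surely $\widetilde u\in\Lambda^a$. If $\widetilde u$ has no zero in $\overline\cD$, then $G_{A,m}$ occurs for some integers $A$ and $m$. Moreover, $\widetilde u$ is the same function of the record under both hypotheses. Hence $\bbP^0$ and $\bbP^1$ are equivalent on the event that $u$ has no zero in $\overline\cD$.

Now consider $\cD_0$. By connectedness and symmetry it suffices to treat a Borel set $S$ of positive functions on $\cD_0$. Fix $q$ and $i$. For $k\in\mathbb N$, apply Lemma~\ref{l:local} to a smooth $\psi\ge0$ that vanishes within distance $1/(2k)$ of $\cD_0$ and equals $2k$ beyond distance $1/k$. This gives Cameron--Martin functions $h_k$ that vanish on $\cD_0$, such that every continuous $u$ that is positive on $\cD_0$ satisfies $u+h_k>0$ on $\overline\cD$ for some $k$. Translation by $h_k$ preserves null sets and does not change $u|_{\cD_0}$. After integrating over $q$, we obtain
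\[
\bbP^i(u|_{\cD_0}\in S)>0\iff\bbP^i(u|_{\cD_0}\in S,\ u>0\text{ on }\overline\cD)>0 .
\]
The statement on the right does not depend on $i$, which proves the equivalence.

Finally, Lemma~\ref{l:local} with $\psi=1$ provides a positive Cameron--Martin function. Consequently $\bbP^i(u>0\text{ on }\overline\cD)>0$, and $u(x)\ne0$ almost surely for each $x$. The last assertion follows by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:threshold}(ii)]
Apply Theorem~\ref{t:conf} with $\kappa_0=\tau_0=\tau_1=1$ and nearby values $s<\nu_0<\nu_1$ in $[\nu_-,\nu_+]$. By dominated convergence, a consistent estimator converges in probability to $\nu_i$ under $\bbP^i$, and along a subsequence it does so almost surely for both $i$. Then $\bbP^0$ and $\bbP^1$, augmented by the common law of the errors, are singular. This contradicts Theorem~\ref{t:conf}.
\end{proof}

\subsection{The minimax lower bound}

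\begin{proof}[Proof of Theorem~\ref{t:rates}(ii)]
Let $\kappa_0=\tau_1=1$, $\nu_1=\nu$ and $\nu_0=\nu-\delta$, where $\delta=\eps^4r_N(\nu)$ and $\eps$ is a small constant. If $\sigma=0$, define $J$ by $2^{J-1}\le6n<2^J$. If $\sigma>0$, take $2^{-J}\asymp\ell_N(\nu)$. Choose $\tau_0$ so that
\[
f_0/f_1=\bigl(\lambda/(\pi^24^J)\bigr)^\delta .
\]
Then $\delta J\to0$ and $\tau_0\to1$. At frequencies of order $2^j$, $j\le J$, we have $|f_0/f_1-1|\lesssim\delta(J-j+1)$, with corresponding bounds on the derivatives. By the standard reduction to testing, it suffices to show that the total variation distance between the two laws of the data stays bounded away from one.

\emph{Frequencies above $2^J$.} The field $L_0^{-1}w_\infty$ has covariance $[g]$, where $g=(f_0-f_1)(1-\varphi_J)\ge0$ satisfies
\[
|\partial^\alpha g(\xi)|\lesssim\delta\,2^{-J(2\nu+d+|\alpha|)}(1+2^{-J}|\xi|)^{-d-\nu}.
\]
Its covariance matrix $\Sigma_g$ on the grid depends only on $g_{\rm per}=\sum_{m\in\mathbb Z^d}g(\cdot+2nm)$.

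If $\sigma>0$, the discrete Parseval identity gives $\|\Sigma_g\|\lesssim N\sup g_{\rm per}\lesssim N\delta2^{-J(2\nu+d)}$. Also $\operatorname{tr}\Sigma_g\lesssim N\delta2^{-2J\nu}$. By \eqref{e:rate},
\[
\|\Sigma_g\|_\HS\lesssim N\delta2^{-J(2\nu+d/2)}\lesssim\eps^4 .
\]
By \eqref{e:tv}, deleting this independent term from the noisy data costs $O(\eps^4)$ in total variation.

If $\sigma=0$, take a smooth $\chi\ge0$, even in each variable and supported in $6\le|\xi|_\infty\le10$, with $\sum_m\chi(\cdot+2m)=1$. Replacing $g$ by $\widetilde g=\chi(\cdot/n)g_{\rm per}$ does not change $\Sigma_g$. The multiplier $[\lambda^2\widetilde g]$ has range in $E_{J,0}$ and satisfies \eqref{e:kernel} with $z\asymp\delta4^{-J\gamma_1}$. We may therefore delete $w_\infty$, provided that we add $[\lambda^2\widetilde g]$ to $Z_J$ before constructing $q_J$. By \eqref{e:tri}, this has no effect on any $F_j$ with $j\le J$.

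\emph{The case $\nu\le s-d/4$.} Take $q=0$. After the preceding step, \eqref{e:tv} bounds the distance between the two fields by a multiple of
\[
\delta\Bigl(\sum_{0\le j\le J}2^{jd}(J-j+1)^2\Bigr)^{1/2}\lesssim\delta2^{Jd/2}\lesssim\eps^4,
\]
which suffices for small $\eps$.

\emph{The case $\nu>s-d/4$.} Now $\nu>3/2$, $\gamma_1>0$ and $\delta\asymp\eps^44^{-J(s-\nu)}$. Choose $a$ with $\max\{3/2,\gamma_1\}<a<\nu$. Take $\vartheta<a$ and $r=s-2$. We use Lemma~\ref{l:scale}(b) with
\[
z_j\asymp\delta(J-j+1)4^{-j\gamma_1},\qquad\eps_j=\eps(J-j+1)^{-2},\qquad 2P(s-\nu)>d .
\]
Its hypotheses hold for large $N$, because $\max_jz_j/\varrho_j\to0$. Furthermore,
\[
Q\lesssim\eps^{-1}\delta^{1/2}\sum_{j\le J}(J-j+1)^{5/2}2^{j(s-\nu)}\lesssim\eps,\qquad\sum_j\omega_j\lesssim J2^{Jd}(\delta J^5/\eps^2)^P\to0 .
\]
For small $\eps$ the coefficients thus belong to $\Theta_s$, and replacing $u$ by $\widetilde u$ costs $O(\eps)$ under each hypothesis.

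Under hypothesis 1, the constant Fourier mode of $v$ is a nondegenerate Gaussian variable, independent of the other modes. Hence, for some $A_0$, the event $\{v\ge2,\ \|v\|_{\Lambda^a}\le A_0\}$ has a probability $p_0>0$ that is independent of $N$, $j_0$ and $\eps$. By Proposition~\ref{p:para}, it implies $G_{A,j_0}$ for some $A=A(A_0)$, once $\eps$ is small and $j_0$ is large. For fixed $j_0$, the distance between the two laws of $w_*$ is $O(\delta J)$. By (C), the two laws of the data are therefore at distance at most
\[
1-p_0+C\eps+C2^{-j_0(\vartheta-d/2)}+o(1).
\]
This is at most $1-p_0/2$ for small $\eps$, large $j_0$ and large $N$.
\end{proof}

\section{Discussion}\label{s:disc}

Whether smoothness and non-stationarity can be told apart depends on the regularity assumed for the coefficients. For rough fields the distinction is robust. In the plane, with Lipschitz $\bH$ and bounded $\kappa$, the stationary rate is attained for all $\nu\le3/2$, which covers the estimates in the application of \citet{bk20}. Under the same assumptions, values above $\nu=2$ cannot be estimated consistently. Such values become estimable only through stronger assumptions on $\kappa$, such as an expansion in finitely many smooth basis functions.

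The upper bounds use only interior estimates. They hold on any bounded domain that contains the observation cube, and also for Dirichlet conditions. The lower bounds are proven for the Neumann problem on the cube. Since they concern a submodel, they apply to every larger model.

Some questions remain open. Our rates are for grids, and we do not determine the exact rate at $\nu=s$. For $d=3$ and $s<5/2$, the upper bound contains the additional term $\ell^{s-1}$, and we do not know whether it is needed. Theorem~\ref{t:conf} says nothing about windows in which the field changes sign. The term $qu$ in \eqref{e:idea} vanishes on the zero set of $u$, so this set may carry further information about $\nu$.

\appendix

\section{Quadratic variations with rough coefficients}\label{a:qv}

We use two standard interior estimates \citep[Ch.~8--9]{gt}, \citep[Ch.~14, \S4]{taylor}. Suppose that $-\nabla\cdot(\bH\nabla v)+cv=g$ on a ball $B$, where $\bH\in C^{s-1}$ is uniformly elliptic and $c\in C^{s-2}$. On a smaller concentric ball $B'$, for $2\le r\le s$,
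\begin{equation}\label{e:reg}
\|v\|_{H^2(B')}\lesssim\|g\|_{L_2(B)}+\|v\|_{L_2(B)},\qquad
\|v\|_{\Lambda^r(B')}\lesssim\|g\|_{C^{r-2}(B)}+\|v\|_{L_2(B)}.
\end{equation}
For constant coefficients, the $\Lambda^{r-2}$-norm of $g$ suffices. Note that $H^2\subset L_\infty$, since $d\le3$.

Let $\mu_{x,\ell}$ be the image of $\mu_p$ under $y\mapsto x+\ell y$, and let $L_x=-\nabla\cdot(\bH(x)\nabla)$ on $\bbR^d$. Define, by duality,
\[
g_{x,\rho}=\rho^{d/2}(1+\rho^2L)^{-M}(\tau^{-1}\mu_{x,\ell}),\qquad
g^0_{x,\rho}=\rho^{d/2}\tau(x)^{-1}(1+\rho^2L_x)^{-M}\mu_{x,\ell},
\]
and extend the first function by zero. Since $\lambda^{-2\beta}=c_\beta\int_0^\infty\rho^{4\beta}(1+\rho^2\lambda)^{-2M}\,\rd\rho/\rho$ with $c_\beta\asymp1$, we have
\begin{equation}\label{e:cov}
\operatorname{Cov}(X_{x,\ell},X_{x',\ell})=c_\beta\int_0^\infty\rho^{2\nu}(g_{x,\rho},g_{x',\rho})\,\frac{\rd\rho}\rho .
\end{equation}
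With $g^0_{x,\rho}$ in both arguments, the right-hand side equals $\ell^{2\nu}c_x$, where
\[
c_x=\tau(x)^{-2}(2\pi)^{-d}\int|\widehat\mu_p(\xi)|^2(\xi^\top\bH(x)\xi)^{-2\beta}\,\rd\xi\asymp1
\]
by \eqref{e:muhat}. Put $\theta=\min\{1,\ell/\rho\}$ and $\eps=\rho+\ell$. Plancherel's theorem and \eqref{e:muhat} also give
\begin{equation}\label{e:g0}
\|g^0_{x,\rho}\|\lesssim\theta^M,\qquad\|g^0_{x,\rho}\|\gtrsim1\quad\text{for }\ell\le\rho\le2\ell .
\end{equation}

\begin{lemma}\label{l:freeze}
There is $\rho_0>0$ such that, for $\rho,\ell\le\rho_0$ and $f\in L_2(\bbR^d)$,
\begin{gather}
\sum_{x\in\cX}(g_{x,\rho},f)^2\lesssim\theta^{2s-d}\|f\|^2,\label{e:f1}\\
\|g_{x,\rho}-g^0_{x,\rho}\|\lesssim\eps\theta^s,\label{e:f2}\\
|(g_{x,\rho}-g^0_{x,\rho},g^0_{x,\rho})|\lesssim\eps^{\bar s}\theta^M.\label{e:f3}
\end{gather}
\end{lemma}

\begin{proof}
Let $\|f\|=1$ and $v_k(y)=\rho^{d/2}((1+\rho^2L)^{-k}f)(x+\rho y)$. A subscript $\rho$ on a coefficient denotes its value at $x+\rho y$. Then $\|v_k\|\le1$ and
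\[
v_k-\nabla\cdot(\bH_\rho\nabla v_k)+\rho^2\kappa_\rho^2v_k=v_{k-1},\qquad(g_{x,\rho},f)=\int\tau_\rho^{-1}v_M\,\rd\widetilde\mu,
\]
where $\widetilde\mu=\mu_{0,\ell/\rho}$. Iterating \eqref{e:reg} bounds $v_1$ locally in $H^2$ and, for $k\ge2$, $v_k$ locally in $\Lambda^{\min\{k,s\}}$. The bounds involve only local $L_2$-norms of $v_0,\dots,v_k$.

If $\ell\le\rho$, then $\widetilde\mu$ is supported in a fixed ball $B$, and local polynomial approximation gives
\begin{equation}\label{e:whitney}
\Bigl|\int\psi\,\rd\widetilde\mu\Bigr|\lesssim\theta^s\|\psi\|_{\Lambda^s(2B)}.
\end{equation}
If $\ell>\rho$, we use the supremum of $|\psi|$ on the support instead. In both cases
\[
|(g_{x,\rho},f)|\lesssim\theta^s\sum_{k\le M}\|(1+\rho^2L)^{-k}f\|_{L_2(B(x,C\eps))}.
\]
These balls have overlap $O(\theta^{-d})$, which proves \eqref{e:f1}.

Next, extend $\bH$ to $\bbR^d$ with the same regularity, and put $G=\bH_\rho-\bH(x)$. Fix a smooth cutoff with compact support in $\cD$ that equals one on $[\frac18,\frac78]^d$. For $k\ge1$, let $V_k$ be $v_k$ times the rescaled cutoff. By \eqref{e:reg}, $\|V_k\|_{H^2(\bbR^d)}\lesssim1$. Let $V_0$ be the rescaled $f$, and put $V_k^0=(1+L_x)^{-k}V_0$ and $d_k=V_k-V_k^0$. Then $d_0=0$ and
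\begin{equation}\label{e:dk}
(1+L_x)d_k=d_{k-1}+\nabla\cdot(G\nabla V_k)+R_k,
\end{equation}
where $R_k$ consists of $-\rho^2\kappa_\rho^2V_k$ and terms due to the cutoff.

Use the even weight $m(y)=1+\operatorname{dist}(y,\operatorname{supp}\widetilde\mu)$. The cutoff terms are bounded in $L_2$ and are supported where $m\gtrsim1/\rho$. Thus $\|m^{-2}R_k\|\lesssim\rho^2$. Also $|G|+|\nabla G|\lesssim\eps m$. Write $\|\psi\|_{(i)}=\sum_{|\alpha|\le2}\|m^{-i}\partial^\alpha\psi\|$. Since $m$ is $1$-Lipschitz, the exponential decay of the resolvent kernel and \eqref{e:reg} give $\|(1+L_x)^{-1}\psi\|_{(i)}\lesssim\|m^{-i}\psi\|$. Induction in \eqref{e:dk} now yields $\|d_k\|_{(2)}\lesssim\eps$. In particular, $|d_k|\lesssim\eps$ on $\operatorname{supp}\widetilde\mu$. Because
\begin{equation}\label{e:diff}
(g_{x,\rho}-g^0_{x,\rho},f)=\int\bigl\{(\tau_\rho^{-1}-\tau(x)^{-1})V_M+\tau(x)^{-1}d_M\bigr\}\,\rd\widetilde\mu,
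\end{equation}
this proves \eqref{e:f2} for $\ell>\rho$.

Let $\ell\le\rho$. On fixed balls, $\|G\|_{C^{s-1}}$ and $\|\tau_\rho^{-1}-\tau(x)^{-1}\|_{C^s}$ are $O(\rho)$, and $R_k=-\rho^2\kappa_\rho^2v_k$. The constant coefficient estimate, applied inductively to \eqref{e:dk}, shows that $d_k$ is $O(\rho)$ locally in $\Lambda^{\min\{k,s\}}$ for $k\ge2$. Now \eqref{e:f2} follows from \eqref{e:whitney} and \eqref{e:diff}.

For \eqref{e:f3}, take $f=g^0_{x,\rho}/\|g^0_{x,\rho}\|$. Then all $V_k^0$ are even. Denoting even parts by a superscript $+$, we get from \eqref{e:dk}
\[
(1+L_x)d_k^+=d_{k-1}^++\nabla\cdot(G^+\nabla V_k^0)+\{\nabla\cdot(G\nabla d_k)+R_k\}^+ .
\]
The linear Taylor term of $\bH$ does not contribute to $G^+$, so $|G^+|+|\nabla G^+|\lesssim(\eps m)^{\bar s}$. Hence $\|d_k^+\|_{(3)}\lesssim\eps^{\bar s}$. Likewise, the even part of $\tau_\rho^{-1}-\tau(x)^{-1}$ is $O(\eps^2)$ on $\operatorname{supp}\widetilde\mu$. Since $\widetilde\mu$ is even and $V_M=V_M^0+d_M$, the integral in \eqref{e:diff} is $O(\eps^{\bar s})$. Together with \eqref{e:g0}, this gives \eqref{e:f3}.
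\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:qv}]
For $\rho\ge\rho_0$, the inequality $L\ge K^{-1}$ gives
\[
\|g_{x,\rho}\|\lesssim\rho^{d/2-2M}\|g_{x,\rho_0}\|\lesssim\rho^{d/2-2M}\ell^s .
\]
This range therefore contributes $O(\ell^{2s})$ to \eqref{e:cov}, and by \eqref{e:g0} the same holds with $g^0$.

For $\rho\le\rho_0$, let $\Gamma_\rho$ be the Gram matrix of $(g_{x,\rho})_{x\in\cX}$. Lemma~\ref{l:freeze} and the inequality $\|\Gamma_\rho\|_\HS^2\le\|\Gamma_\rho\|\operatorname{tr}\Gamma_\rho$ give
\[
\bigl|\|g_{x,\rho}\|^2-\|g^0_{x,\rho}\|^2\bigr|\lesssim\eps^{\bar s}\theta^M+\eps^2\theta^{2s},\qquad
|\cX|^{-1}\|\Gamma_\rho\|_\HS\lesssim\eps^{d/2}(\theta^M+\eps\theta^{2s}).
\]
Thus \eqref{e:bias} and \eqref{e:var} follow from the cases $t=\bar s$ and $t=d/2$ of
\[
\int_0^{\rho_0}\rho^{2\nu}\eps^t\bigl(\theta^M+\eps^{1/2}\theta^{2s}\bigr)\frac{\rd\rho}\rho\lesssim\ell^{2\nu+t}+\ell^{2s},\qquad0\le t\le\tfrac32 .
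\]
To verify this bound, use $M\ge2\nu+t+\frac12$ for the first term. For the second, note that $\rho^{2\nu+t}(\ell/\rho)^{2s}\le\max\{\ell^{2\nu+t},\ell^{2s}\}$ on $[\ell,1]$.

Finally, \eqref{e:bias} gives $\bbE X_{x,\ell}^2\lesssim\ell^{2\nu}$. The reverse inequality follows by restricting \eqref{e:cov} to $[\ell,2\ell]$ and using \eqref{e:g0} and \eqref{e:f2}.
\end{proof}

\section{Reduction to a paraproduct equation}\label{a:para}

\begin{proof}[Proof of Proposition~\ref{p:para}]
Bernstein's inequality gives $\|q\|_{C^r}\lesssim Q$. Since $q_jP_jf\in E_{j,5}$, it also gives
\[
\|\cT f\|_{\Lambda^a}\lesssim\sum_j2^{j(a-2)}\|q_j\|_\infty\|f\|_\infty\le Q\|f\|_\infty .
\]
Hence $I+\cT$ is invertible on $\Lambda^a$, and the bound on $\widetilde u-v$ follows. Recall that $\bbE\|v\|_{\Lambda^a}^2<\infty$ for $a<\nu$. As $L_q\colon H^1\to H^{-1}$ is an isomorphism, it suffices to show that both $L_qu$ and $L_q\widetilde u$ are within $O(Q)$ in total variation of $w=L_0v$. The Cameron--Martin space of $w$ is $H^\gamma$.

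\emph{The law of $L_qu$.} Put $b=\beta-1=\gamma/2>0$, so that $L_qu=\tau^{-1}L_q^{-b}\cW$ and $w=\tau^{-1}L_0^{-b}\cW$. Let $(\lambda'_m,e'_m)$ be the eigenpairs of $L_q$. Then $(\lambda_m'-\lambda_k)(e'_m,e_k)=(e'_m,qe_k)$, and
\[
|\lambda_m'^{\,b}-\lambda_k^b|\lesssim|\lambda'_m-\lambda_k|\bigl(\lambda_k^{b-1}+\mathbf 1_{b>1}\lambda_m'^{\,b-1}\bigr).
\]
Consequently $T=L_q^bL_0^{-b}$ satisfies
\[
\|T-I\|_\HS^2\lesssim\sum_k\Bigl(\lambda_k^{-2}\|qe_k\|^2+\mathbf 1_{b>1}\lambda_k^{-2b}\|L_q^{b-1}(qe_k)\|^2\Bigr).
\]
If $b>1$, then $2b-2<r$. Multiplication by $q$ thus has norm $O(Q)$ on $H^t$ for $0\le t\le2b-2$, and $L_q$ maps $H^{t+2}$ to $H^t$ for these $t$. By interpolation, $L_q^\theta$ maps $H^{2\theta}$ to $L_2$ for $0\le\theta\le1$. Therefore
\[
\|L_q^{b-1}(qe_k)\|\lesssim\|qe_k\|_{H^{2b-2}}\lesssim Q\lambda_k^{b-1}.
\]
For every $b>0$ we obtain $\|T-I\|_\HS^2\lesssim Q^2\sum_k\lambda_k^{-2}\lesssim Q^2$, since $d\le3$. By \eqref{e:tv}, $\TV(L_qu,w)\lesssim\|TT^*-I\|_\HS\lesssim Q$.

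\emph{The law of $L_q\widetilde u$.} We have $L_q\widetilde u=w+R(\widetilde u)$, where
\[
R(f)=\sum_jq_j(f-P_jf)=\sum_j\sum_{i\ge j-8}q_j\cdot\bigl([\varphi_{i+1}-\varphi_i]f\bigr).
\]
The term with indices $(j,i)$ has frequencies $O(2^i)$ and supremum norm $O(2^{-ia}\|q_j\|_\infty\|f\|_{\Lambda^a})$. Since $\gamma<a$,
\begin{equation}\label{e:R}
\|R(f)\|_{H^\gamma}\lesssim Q\|f\|_{\Lambda^a}.
\end{equation}
Let $\Sigma$ be the covariance of $w$. The pair $(w,R(\widetilde u))$ is jointly Gaussian, and $\bbE\|\Sigma^{-1/2}R(\widetilde u)\|^2\lesssim Q^2$. It follows that
\[
\Sigma^{-1/2}\operatorname{Cov}(w+R(\widetilde u))\Sigma^{-1/2}=I+K_1+K_1^*+K_2 .
\]
Here the cross-covariance satisfies $\|K_1\|_\HS\lesssim Q$ by Bessel's inequality, and $K_2\ge0$ has trace $O(Q^2)$. A second application of \eqref{e:tv} completes the proof.
\end{proof}

\section{Concealing one frequency band}\label{a:scale}

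\begin{proof}[Proof of Lemma~\ref{l:scale}]
We write $\Pi_m=\Pi_{j,m}$. The kernel bound shows that $Z$ has norm at most $C_0z$ on $L_2$ and on $L_\infty$.

\emph{Construction.} Fix $\vartheta'\in(3/2,\vartheta)$ and define a random $j$-slow profile
\[
b=\eps\sum_{|k|_\infty\le2^{j-7}}\lambda_k^{-\vartheta'/2}\zeta_ke_k,\qquad\zeta_k\ \text{i.i.d. }\pN(0,1).
\]
Since $\vartheta'>d/2$, the full series defines a continuous field, and Jensen's inequality gives $\bbE\|b\|_\infty\lesssim\eps$ uniformly in $j$. Put
\[
U(b)=\frac{bZ+Zb}{4C_0z}\quad\text{if }\|b\|_\infty\le1,\qquad U(b)=0\quad\text{otherwise}.
\]
This operator is self-adjoint, satisfies $U=\Pi_1U\Pi_1$, and has norm at most $1/2$ on $L_2$ and $L_\infty$.

Let $\Phi$ be a multiplier with $\Pi_3\le\Phi\le\Pi_4$ that satisfies \eqref{e:kernel} with $z=1$. Let $x_i$ be the midpoints of the $n_j=2^{(j+2)d}$ congruent subcubes of $\cD$. Given i.i.d.\ variables $\xi_i$, independent of $b$, set
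\[
q=\frac{z^{1/2}}{\eps}\,(I+U(b))^{1/2}\,n_j^{-1/2}\sum_i\xi_i\Phi(\cdot,x_i)\in E_{j,4}.
\]
The binomial series shows that $(I+U)^{1/2}$ is bounded on $L_\infty$. Thus $\|q\|_\infty\lesssim\eps^{-1}z^{1/2}2^{jd/2}\max_i|\xi_i|$.

\emph{Gaussian coefficients.} Suppose first that $\xi_i\sim\pN(0,1)$. By discrete orthogonality of cosines, the normalized sum in the definition of $q$ has covariance $\Phi^2$. Since $\Phi U=U\Phi=U$, the conditional covariance of $q$ given $b$ is $z\eps^{-2}(\Phi^2+U(b))$. So, given $b$, the fields $w^1-qF$ and $w^0-qF$ are Gaussian on $E_{j,5}$ with covariances $\Sigma(b)$ and $\Sigma(b)+Z$, where
\[
\Sigma(b)=\varrho\Pi_5+z\eps^{-2}F(\Phi^2+U(b))F .
\]
We absorb $Z$ by shifting the profile. In the rest of the proof, constants may depend on $A$. Let
\[
f=P_j(F^{-2}),\qquad b'=2C_0\eps^2f .
\]
Then $\|b'\|_{H^{\vartheta'}}+\|b'\|_\infty\lesssim\eps^2$. By the Cameron--Martin formula, $\TV(b,b+b')\lesssim\eps$. Outside an event of probability $O(\eps)$, both $b$ and $b+b'$ have supremum norm at most one, and then
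\[
\Sigma(b)+Z-\Sigma(b+b')=\mathcal E:=Z-\tfrac12F(fZ+Zf)F .
\]
We have $\mathcal E=\Pi_2\mathcal E\Pi_2$. Moreover, $\|f-F^{-2}\|_\infty\lesssim2^{-j\vartheta}$ and
\[
1-\tfrac12F(x)F(y)\bigl(F(x)^{-2}+F(y)^{-2}\bigr)=-\frac{(F(x)-F(y))^2}{2F(x)F(y)} .
\]
Thus the term of first order in $x-y$ cancels, and
\[
|\mathcal E(x,y)|\lesssim|Z(x,y)|\bigl(2^{-j\vartheta}+|x-y|^2\bigr),\qquad\|\mathcal E\|_\HS\lesssim z2^{-j(\vartheta-d/2)} .
\]

It remains to bound $\Sigma=\Sigma(b+b')$ from below. Since $\Phi^2+U\ge\frac12\Pi_3$, we have $\Sigma\ge\varrho\Pi_5+\frac z2F\Pi_3F$. The function $\widetilde F=P_j(1/F)$ is $j$-slow, and $\|1-\widetilde FF\|_\infty\lesssim2^{-j\vartheta}$. For $g\in E_{j,5}$,
\[
\Pi_2g=\Pi_2\bigl(\widetilde F\,\Pi_3(Fg)\bigr)+\Pi_2\bigl((1-\widetilde FF)g\bigr).
\]
The assumption $z\lesssim4^{j\vartheta}\varrho$ now gives
\[
z\|\Pi_2g\|^2\lesssim z\|\Pi_3(Fg)\|^2+\varrho\|g\|^2\lesssim(g,\Sigma g).
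\]
Therefore $\|\Sigma^{-1/2}\mathcal E\Sigma^{-1/2}\|_\HS\lesssim2^{-j(\vartheta-d/2)}$. Applying \eqref{e:tv} and averaging over $b$, we obtain \eqref{e:tj} with $\omega=0$.

\emph{Bounded coefficients.} For (a), replace $\xi_i$ by $\xi_i\mathbf 1_{|\xi_i|\le j}$. This changes the law of $q$ by at most $2n_je^{-j^2/2}$ in total variation.

For (b), give $\xi_i$ the $P$-point Gauss--Hermite distribution. It is bounded and shares its first $2P-1$ moments with $\pN(0,1)$. Condition on $b$ and replace the coefficients one at a time. Each of them multiplies a vector in $E_{j,5}$ of norm $O(z^{1/2}/\eps)$, and both $w^0$ and $w^1$ have covariance at least $\frac\varrho2\Pi_5$. After whitening, one replacement therefore costs at most $\TV(\zeta+t\xi,\zeta+t\xi')$. Here $\zeta$ is an independent standard normal variable, $\xi$ and $\xi'$ have the two distributions, and $t^2\lesssim z/(\eps^2\varrho)$. Taylor expansion of the normal density in $L_1$ bounds this distance by $C_Pt^{2P}$. Summing over the $n_j$ coefficients proves (b).
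\end{proof}

\section{Cameron--Martin functions with prescribed support}\label{a:local}

\begin{proof}[Proof of Lemma~\ref{l:local}]
By Appendix~\ref{a:para} and the Feldman--H\'ajek dichotomy, the laws of $L_qu$ and $w$ are equivalent. The Cameron--Martin space of $u$ is thus $L_q^{-1}H^\gamma$.

Put $T_j=L_0^{-1}q_jP_j$, and let $m\ge j_0$. Define
\[
h_m=\psi,\qquad h_{j+1}=h_j-\chi_jT_jh_j .
\]
Here $\chi_j$ is a smooth cutoff with values in $[0,1]$ that equals one within distance $2^{-j/2}$ of $\operatorname{supp}h_j$, vanishes beyond distance $2^{1-j/2}$, and satisfies $|\partial^\alpha\chi_j|\lesssim2^{j|\alpha|/2}$. The norm of $T_j$ on $L_\infty$ is $O(4^{-j})$. Hence $h_j$ converges uniformly to a function $h$ with $\|h-\psi\|_\infty\lesssim4^{-m}\|\psi\|_\infty$, supported within distance $O(2^{-m/2})$ of $\operatorname{supp}\psi$. We take $m$ so large that both quantities are less than $\eta$.

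On $E_{j,5}$, the operator $L_0^{-1}$ agrees with a multiplier of the type in \eqref{e:kernel}. So the kernel of $T_j$ and its derivatives decay rapidly on the scale $2^{-j}$. It follows that $r_j=(1-\chi_j)T_jh_j$ tends to zero in every $C^k$ faster than any power of $2^{-j}$. Since
\[
h=\psi+\sum_{j\ge m}r_j-\sum_{j\ge m}T_jh_j,
\]
we have $h\in\Lambda^a$. Also $P_j(h-h_j)=P_j\sum_{i\ge j}r_i$, so the function $h^\sharp=h+\sum_{j\ge m}T_jh$ is smooth. Finally,
\[
L_qh=L_0h^\sharp+\sum_{j<m}q_jh+\sum_{j\ge m}q_j(h-P_jh).
\]
This belongs to $H^\gamma$, by \eqref{e:R} and the inclusion $\Lambda^a\subset H^\gamma$.
\end{proof}

\end{document}
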